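# Bregman Divergences with Quadratic Variance: Classification and an Exact Bijection

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman soft clustering is maximum likelihood estimation when the divergence comes from an exponential family, but not every divergence does. We determine exactly which ones do, in every dimension, among the *quadratic* divergences. These are generated by convex functions whose inverse Hessian is a polynomial of degree at most two. They include squared Euclidean distance, relative entropy, logistic loss, Itakura-Saito distance and the log-determinant divergence. First, we prove that after an affine change of variables every quadratic divergence is a sum of blocks of seven explicit kinds. Second, we show that it comes from an exponential family if and only if its multinomial blocks have integer size and its Wishart blocks satisfy Gindikin's condition. This solves Letac's problem of classifying the natural exponential families on $\mathbb R^d$ with quadratic variance function. Finally, we show that without the quadratic assumption, the question is undecidable for an explicit class of divergences in dimension ten.

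## 1 Introduction

Parametric clustering begins with the choice of a distortion function. Banerjee, Merugu, Dhillon and Ghosh [1] showed that the kmeans iteration works for every Bregman divergence. They also showed that the negative log-likelihood of an exponential family is a Bregman divergence, up to a term free of the parameter. This correspondence gives their soft clustering algorithm its statistical meaning, and it is now a standard tool [17, 19].

Theorem 3 of [1] also asserts that every Bregman divergence arises in this way. That is false, since the conjugate of a convex function need not be a log-partition function (Example 1). The journal version [2] restricts the theorem to *regular* divergences, by a condition equivalent to the existence of the family. The problem of recognizing them remains: which Bregman divergences are log-likelihoods?

A divergence generated by $\phi$ is determined by its *variance function* $V=(\nabla^2\phi)^{-1}$. For every exponential family tabulated in [1], the entries of $V$ are polynomials of degree at most two. This class also has a meaning for clustering. It contains every exponential family in which the scatter of the cluster centers can always be recovered from the mean and covariance of the data (Proposition 1).

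Morris [15] found the six families of this class on the line, and Letac [11] posed the problem in $\mathbb R^d$. It was solved when $V$ has degree one [11], when $V$ is homogeneous [4], and when the quadratic part of $V(m)$ is a multiple of $mm^T$ [5]. To our knowledge, the general case has remained open.

We solve the general case, and we do so for the divergences themselves, without assuming that a family exists. Every quadratic divergence splits into Gaussian, Poisson, multinomial, negative multinomial, hyperbolic, gamma and Wishart blocks. The blocks are known; what is new is that there is nothing else. Thus the recipe of [1] for mixed data, which adds divergences on separate groups of features, produces the whole quadratic class up to affine maps. Within this class, the bijection fails only through two numerical conditions on the block parameters. Some restriction on the class is unavoidable, because we also show that no algorithm recognizes log-likelihoods in general.

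Section 2 introduces the quadratic divergences, and section 3 classifies them. Section 4 gives the exact bijection and its consequences for annealing. Section 5 proves undecidability. Sections 6 and 7 contain related work and concluding remarks.

On notation: $I$ is the identity matrix, $[A,B]=AB-BA$, and $Y'(m)$ is the Jacobian matrix of a vector field $Y$. Real multilinear maps, including the inner product $\langle\cdot,\cdot\rangle$, are extended to $\mathbb C^d$ multilinearly, without conjugation. The set $\mathbb N$ contains $0$.

## 2 Quadratic Bregman Divergences

In this section we state the recognition problem precisely, explain the role of the quadratic class, and list its building blocks.

### 2.1 Variance Functions

Throughout, $S\subseteq\mathbb R^d$ is nonempty, open and convex, and $\phi:S\to\mathbb R$ is twice continuously differentiable with positive definite Hessian. Its Bregman divergence is
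$$D_\phi(x,m)=\phi(x)-\phi(m)-\langle x-m,\nabla\phi(m)\rangle .$$
Its conjugate $\psi$ is defined at $\theta=\nabla\phi(m)$ by $\psi(\theta)=\langle\theta,m\rangle-\phi(m)$. Then $m=\nabla\psi(\theta)$ and $V(m)=\nabla^2\psi(\theta)$.

**Definition 1** $D_\phi$ is *quadratic* if every entry of $V$ is a polynomial of degree at most two.

**Definition 2** $D_\phi$ is *realizable* if some positive measure $\nu$ on $\mathbb R^d$ satisfies
$$\int e^{\langle\theta,x\rangle}\,\nu(dx)=e^{\psi(\theta)}\qquad\text{for all }\theta\in\nabla\phi(S).$$

In that case $e^{\langle\theta,x\rangle-\psi(\theta)}\nu(dx)$ is an exponential family with mean $m$ and covariance $V(m)$. For $x\in S$ its density is $e^{-D_\phi(x,m)}e^{\phi(x)}$, the form used in [1]. We allow $\nu$ to have mass outside $S$, as the Bernoulli family requires.

An invertible affine change of variables preserves both definitions, and so does adding an affine function to $\phi$. Together these operations replace $\psi(\theta)$ by $\psi(A\theta+a)$ plus an affine function, with $A$ invertible. We call two functions so related *equivalent*.

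We will use the uniqueness theorem for Laplace transforms: a signed measure is determined by its transform on any nonempty open set where that transform converges absolutely.

**Example 1:** One half of the logistic loss has conjugate equivalent to $\frac12\log(1+e^\theta)$. The series
$$(1+e^\theta)^{1/2}=1+\tfrac12e^\theta-\tfrac18e^{2\theta}+\cdots\qquad(\theta<0)$$
has a negative coefficient. By uniqueness, this quadratic divergence is not realizable.

### 2.2 Between-Cluster Scatter

Consider a finite mixture from an exponential family, with weights $\pi_h$, means $\mu_h$ and overall mean $\mu$. Its covariance is
$$\sum_h\pi_hV(\mu_h)+\sum_h\pi_h(\mu_h-\mu)(\mu_h-\mu)^T .$$
This is a matrix analogue of the decomposition of Bregman information in [1, Theorem 2]. The second term is the *between-cluster scatter*. Its range is the subspace that spectral methods try to find.

**Proposition 1** *Let $D_\phi$ be realized by $\nu$. The between-cluster scatter is a function of the mean and covariance, over all finite mixtures, if and only if $D_\phi$ is quadratic and no nonzero polynomial of degree at most two vanishes $\nu$-almost everywhere.*

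*Proof.* Let $\mathcal P$ be the space of polynomials of degree at most two. For $f\in\mathcal P$, let $(\Lambda f)(m)$ be the expectation of $f$ under the member of the family with mean $m$.

The stated property says that every finitely supported signed measure on $S$ that annihilates $\Lambda\mathcal P$ also annihilates $\mathcal P$. By linear algebra, this means $\mathcal P\subseteq\Lambda\mathcal P$. Comparing dimensions, this holds exactly when $\Lambda$ is injective and $\Lambda\mathcal P\subseteq\mathcal P$.

By uniqueness, $\Lambda f=0$ exactly when $f=0$ almost everywhere. Finally, $\Lambda\mathcal P$ is spanned by $1$, the $m_i$ and the $m_im_j+V_{ij}(m)$, so it lies in $\mathcal P$ exactly when $D_\phi$ is quadratic. ∎

### 2.3 The Blocks

One kind of block requires some background from [8]. A *Euclidean Jordan algebra* is a finite-dimensional real commutative algebra with unit, satisfying $x\cdot(x^2\cdot y)=x^2\cdot(x\cdot y)$, that has an inner product with $\langle x\cdot y,z\rangle=\langle y,x\cdot z\rangle$. Each simple one of dimension greater than one has a rank $r\ge2$ and a constant $a$. These algebras are:

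- the Hermitian $r\times r$ matrices over the reals, complex numbers or quaternions ($a=1,2,4$);
- the Hermitian $3\times3$ octonion matrices ($a=8$);
- the algebra of the Lorentz cone in $\mathbb R^d$, $d\ge3$ ($r=2$, $a=d-2$).

Each has a trace, a determinant and an open convex cone $\Omega$, the interior of the set of squares. Put $P(x)u=2x\cdot(x\cdot u)-x^2\cdot u$. We use three facts about these algebras [8, Chapters II, III and VII]. In (J2), (J3) and Table 1, the inner product is $\operatorname{tr}(x\cdot y)$.

- **(J1)** Every inner product with $\langle x\cdot y,z\rangle=\langle y,x\cdot z\rangle$ equals $p\operatorname{tr}(x\cdot y)$ for some $p>0$.
- **(J2)** On $\Omega$, the function $-\log\det x$ has gradient $-x^{-1}$ and positive definite Hessian $P(x)^{-1}$. It tends to $+\infty$ at the boundary.
- **(J3)** (Gindikin) For $p>0$, the function $\det(-\theta)^{-p}$ on $-\Omega$ is the Laplace transform of a positive measure if and only if
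$$p\in\Big\{\frac a2,\frac{2a}2,\dots,\frac{(r-1)a}2\Big\}\cup\Big(\frac{(r-1)a}2,\infty\Big).\tag{2.1}$$

**Table 1:** The blocks. The parameters $N,p>0$ are real, sums run over $1\le i\le n$, and $\eta,z\in\mathbb R^g$. In the last column, $h=\sum x_i\log x_i$, $s=\sum x_i$ and $q=p+s$.

| | Block | $\psi$ | $\phi$, up to affine terms |
|---|---|---|---|
| 1 | Gaussian | $\theta^2/2$ | $x^2/2$ |
| 2 | Poisson | $e^\theta$ | $x\log x$ |
| 3 | Multinomial, $n\ge1$ | $N\log(1+\sum e^{\theta_i})$ | $h+(N-s)\log(N-s)$ |
| 4 | Negative multinomial, $n\ge1$ | $-p\log(1-\sum e^{\theta_i})$ | $h-q\log q$ |
| 5 | Hyperbolic, $n\ge0$ | $-p\log(\cos t-\sum e^{\theta_i})$ | $h+y\arctan\frac yq-\frac q2\log(q^2+y^2)$ |
| 6 | Gamma, $n,g\ge0$ | $-p\log(-t-\frac12\lVert\eta\rVert^2-\sum e^{\theta_i})$ | $h-q\log y+\frac{\lVert z\rVert^2}{2y}$ |
| 7 | Wishart, $r\ge2$ | $-p\log\det(-\theta)$ | $-p\log\det x$ |

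In rows 4–6 the domain of $\psi$ is the set where the argument of the logarithm is positive, with $|t|<\pi/2$ in row 5. In row 7 it is $-\Omega$. A *sum of blocks* always means a sum over disjoint groups of variables.

**Proposition 2** *Every sum of blocks generates a quadratic divergence on an open convex set $S_0$, the range of $\nabla\psi$. Moreover, $\|\nabla\phi\|\to\infty$ at every boundary point of $S_0$.*

*Proof.* In rows 1 and 2, $V$ is $1$ and $m$. In row 7, (J2) gives $V(m)=P(m)/p$.

In rows 3–6 write $\psi=\alpha\log G$, with $\alpha=N$ or $\alpha=-p$. Then
$$m=\alpha\,\frac{\nabla G}G,\qquad \nabla^2\psi=\alpha\,\frac{\nabla^2G}G-\frac{mm^T}\alpha .$$
The only nonzero second derivatives of $G$ are $\partial_{\theta_i}^2G=\partial_{\theta_i}G$, together with $\partial_t^2G=\sum_i\partial_{\theta_i}G-G$ in row 5 and $\partial_{\eta_j}^2G=\partial_tG$ in row 6. Hence $\nabla^2G/G$ is affine in $m$, and $V$ is quadratic.

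In row 3 the Hessian is $N$ times a nondegenerate categorical covariance. In rows 4–6 its second term is positive semidefinite, and its first term is diagonal with positive entries, except for a zero $t$ entry in row 6. There $\partial_tG\ne0$, so the Hessian is again positive definite.

Finally, each $\psi$ has an open convex domain and tends to $+\infty$ at its boundary points. The same holds for sums. So $\psi$ is of Legendre type, and the remaining claims follow from [18, Theorem 26.5]. ∎

## 3 Classification of Quadratic Divergences

We now show that Table 1 is complete. We first find a Lie algebra of symmetries of the quadratic part of $V$. Once $V$ has been split into irreducible pieces, there are two cases. If the complexified algebra contains a matrix of rank one, we obtain rows 1–6. Otherwise we obtain row 7.

Until Theorem 1, we work near one point of $S$. By equivalence we may assume that this point is $0$, and that $\phi(0)=0$, $\nabla\phi(0)=0$ and $V(0)=I$.

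### 3.1 Integrability Conditions

Write
$$V(m)=I+L_m+Q_m,$$
where the symmetric matrices $L_m$ and $Q_m$ are homogeneous in $m$ of degrees one and two. Define
$$\{x,u,y\}=(Q_{x+y}-Q_x-Q_y)u,\qquad K(x,u)y=\{x,u,y\},$$
$$R(x,y;u,v)=\langle\{x,u,y\},v\rangle .$$
Thus $\{x,u,x\}=2Q_xu$, and $R$ is symmetric in $(x,y)$ and in $(u,v)$.

Let $X_u(m)=V(m)u$. As a function of $\theta$, the mean satisfies $\partial_um=X_u(m)$. Hence $\partial_u\partial_vm=X_v'(m)X_u(m)$ is symmetric in $u,v$. This is a polynomial identity in $m$.

Its constant term is $L_uv=L_vu$. We write $u\circ v$ for this vector, so the form $T(u,v,w)=\langle u\circ v,w\rangle$ is fully symmetric. The terms of degrees one, two and three are
$$K(u,v)-K(v,u)=[L_u,L_v],\tag{3.1}$$
$$L_vQ_mu+\{m,v,L_um\}=L_uQ_mv+\{m,u,L_vm\},\tag{3.2}$$
$$\{m,v,Q_mu\}=\{m,u,Q_mv\}.\tag{3.3}$$

**Lemma 1** *$R(x,y;u,v)=R(u,v;x,y)$. Equivalently, $K(x,u)^T=K(u,x)$.*

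*Proof.* Put $\Delta(x,y;u,v)=R(x,y;u,v)-R(u,v;x,y)$. By (3.1),
$$R(x,y;u,v)-R(u,y;x,v)=\langle[L_x,L_u]y,v\rangle .$$
The right side is skew in $(y,v)$. Adding the same identity with $y$ and $v$ exchanged gives $\Delta(x,y;u,v)+\Delta(x,v;u,y)=0$. For fixed $u$, the trilinear form $\Delta$ is therefore symmetric in $(x,y)$ and skew in $(y,v)$. Such a form is zero. ∎

For a $d\times d$ matrix $M$, define
$$\begin{aligned}(M\cdot R)(x,y;u,v)={}&R(Mx,y;u,v)+R(x,My;u,v)\\&-R(x,y;M^Tu,v)-R(x,y;u,M^Tv).\end{aligned}$$
Up to sign, this is the natural action of matrices on a tensor with two covariant and two contravariant indices. So $\mathfrak s=\{M:M\cdot R=0\}$ is a Lie algebra. Lemma 1 gives
$$(M^T\cdot R)(u,v;x,y)=-(M\cdot R)(x,y;u,v),\tag{3.4}$$
so $\mathfrak s$ is closed under transposition. The condition $M\in\mathfrak s$ can also be written as
$$[M,K(x,u)]=K(Mx,u)-K(x,M^Tu)\qquad\text{for all }x,u.\tag{3.5}$$

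**Lemma 2** *All the matrices $L_w$ and $K(z,w)$ belong to $\mathfrak s$.*

*Proof.* For any $M$,
$$\tfrac12(M\cdot R)(x,x;u,v)=\big\langle\{Mx,u,x\}-MQ_xu-Q_xM^Tu,\ v\big\rangle .\tag{3.6}$$

Take $M=L_w$. By (3.2), the vector $\{L_wx,u,x\}-L_wQ_xu$ is symmetric in $(w,u)$, and so is $Q_xL_wu$. By (3.6), the form
$$A(w;x,y;u,v)=(L_w\cdot R)(x,y;u,v)$$
is then symmetric in $(w,u,v)$. By (3.4), it changes sign when the pairs $(x,y)$ and $(u,v)$ are exchanged. It is therefore also symmetric in $(w,x,y)$, and hence in all five arguments. The sign change now forces $A=0$.

Next take $M=K(z,w)$. Differentiate the instance $\{x,u,Q_xw\}=\{x,w,Q_xu\}$ of (3.3) with respect to $x$, in the direction $z$:
$$\{z,u,Q_xw\}+\{x,u,\{z,w,x\}\}=\{z,w,Q_xu\}+\{x,w,\{z,u,x\}\}.$$
This says that $\{Mx,u,x\}-MQ_xu$ is symmetric in $(w,u)$. So is $M^Tu=\{w,z,u\}$. By (3.6), the form
$$B(z,x,y;w,u,v)=(K(z,w)\cdot R)(x,y;u,v)$$
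is symmetric in $(w,u,v)$. By (3.4), it changes sign when the two triples are exchanged, so it is symmetric in $(z,x,y)$ too. It is thus determined by the values
$$B(x,x,x;u,u,u)=2R(x,\{x,u,x\};u,u)-2R(x,x;u,\{u,x,u\}).$$
By Lemma 1, both values of $R$ on the right equal $\langle\{x,u,x\},\{u,x,u\}\rangle$. Hence $B=0$. ∎

### 3.2 Splitting into Irreducible Pieces

Let $\mathcal G$ be the set of all matrices $L_w$ and $K(z,w)$. It is closed under transposition, so the orthogonal complement of a $\mathcal G$-invariant subspace is invariant.

Suppose $\mathbb R^d=E_1\oplus E_2$ is such an orthogonal decomposition. Then $T$ vanishes when two of its arguments lie in different summands. By its symmetries, $R(x,y;u,v)$ vanishes when one of $x,y$ and one of $u,v$ lie in different summands. So, on vectors taken from $E_1\cup E_2$, both forms vanish unless all arguments lie in one summand.

It follows that $V$ is block diagonal, and that each block depends only on its own variables. Near $0$, therefore, $\phi$ is the sum of two functions, on $E_1$ and $E_2$, that generate quadratic divergences. By induction on $d$, it suffices to treat the *irreducible* case, in which $0$ and $\mathbb R^d$ are the only invariant subspaces.

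We assume irreducibility in Lemmas 3–7. Then every real symmetric matrix that commutes with $\mathcal G$ is scalar, since its eigenspaces are invariant.

**Lemma 3** *The only $\mathcal G$-invariant complex subspaces of $\mathbb C^d$ are $0$ and $\mathbb C^d$.*

*Proof.* The Hermitian orthogonal projection onto an invariant subspace commutes with $\mathcal G$. So do its real part, which is symmetric and hence scalar, and its imaginary part $J$, which is skew. It suffices to show that $J=0$.

Otherwise $J$ is invertible, because its kernel is invariant. Since $J$ commutes with every $L_w$, moving $J$ from one argument of $T$ to another changes the sign. Thus
$$T(Jx,y,z)=-T(x,Jy,z)=T(x,y,Jz)=-T(Jx,y,z),$$
and $T=0$. Then (3.1) makes $R$ fully symmetric, and the same argument gives $R=0$. Irreducibility now forces $d=1$, where no skew matrix is invertible. ∎

### 3.3 The Rank-One Case

Let $\mathfrak s_{\mathbb C}$ be the complexification of $\mathfrak s$.

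**Lemma 4** *If $\mathfrak s_{\mathbb C}$ contains a matrix of rank one, then $Q_m=\kappa\,mm^T$ for some real $\kappa$.*

*Proof.* We may assume $d\ge2$. Call a nonzero $y\in\mathbb C^d$ *special* if $y\xi^T\in\mathfrak s_{\mathbb C}$ for some $\xi\ne0$. The equation $(y\xi^T\cdot R)(x,x;u,u)=0$ reads
$$\langle\xi,x\rangle R(y,x;u,u)=\langle y,u\rangle R(x,x;\xi,u).$$
So the quadratic form $u\mapsto R(y,x;u,u)$ is divisible by $\langle y,u\rangle$ whenever $\langle\xi,x\rangle\ne0$. By linearity this holds for every $x$. For linearly independent special vectors $y,\tilde y$, it follows that
$$R(y,\tilde y;u,u)=\lambda\,\langle y,u\rangle\langle\tilde y,u\rangle\qquad\text{for all }u,\tag{3.7}$$
with $\lambda$ depending on the pair. This $\lambda$ is an eigenvalue of the linear operator on quadratic forms in $u$ that sends $\langle x,u\rangle\langle z,u\rangle$ to $R(x,z;u,u)$. So it takes only finitely many values.

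Fix a special $y$. By Lemma 3, the images of $y$ under words in $\mathcal G$ span $\mathbb C^d$. Choose finitely many words that suffice, and concatenate them into a list $M_1,\dots,M_k$. Put
$$y(s)=e^{s_1M_1}\cdots e^{s_kM_k}y,\qquad s\in\mathbb C^k .$$
These vectors span $\mathbb C^d$, since the derivatives of $y(s)$ at $0$ include the chosen images. They are special, since conjugation by $e^{s_jM_j}$ preserves $\mathfrak s_{\mathbb C}$.

The pairs $(s,\tilde s)$ with $y(s),y(\tilde s)$ independent form a nonempty open set. It is covered by finitely many closed sets, on each of which (3.7) holds with a fixed $\lambda$. One of these has an interior point. By analyticity, (3.7) then holds with that $\lambda$ for all pairs $y(s),y(\tilde s)$. By bilinearity, $R(x,x;u,u)=\lambda\langle x,u\rangle^2$ for all $x,u$. Take $\kappa=\lambda/2$. ∎

For realizable divergences, the next lemma is due to Casalis [5]. We give a proof that does not need a measure.

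**Lemma 5** *If $Q_m=\kappa\,mm^T$, then $\psi$ is locally equivalent to one of rows 1–6.*

*Proof.* Equation (3.1) becomes
$$[L_u,L_v]y=\kappa\big(\langle v,y\rangle u-\langle u,y\rangle v\big).\tag{3.8}$$
If $\kappa=0$, then $\mathcal G$ consists of commuting symmetric matrices, so $d=1$. Then $V(m)=1+bm$, which gives row 1 if $b=0$ and row 2 otherwise.

Let $\kappa\ne0$. On $\mathcal A=\mathbb R\mathbf 1\oplus\mathbb R^d$, define a commutative product with unit $\mathbf 1$ by
$$uv=u\circ v-\kappa\langle u,v\rangle\mathbf 1\qquad(u,v\in\mathbb R^d).$$
By (3.8), $u(vy)=v(uy)$, so $\mathcal A$ is associative. Let $\tau$ be the coefficient of $\mathbf 1$, and put $G(\theta)=\tau(\exp\theta)$. On $\mathbb R^d$ we have
$$G(0)=1,\qquad\nabla G(0)=0,\qquad\partial_u\partial_vG=\partial_{u\circ v}G-\kappa\langle u,v\rangle G .$$
Hence the function $-\kappa^{-1}\log G$, with gradient $m$, has Hessian form
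$$\langle u,v\rangle+\langle m,u\circ v\rangle+\kappa\langle m,u\rangle\langle m,v\rangle=\langle V(m)u,v\rangle .$$
The local inverse of its gradient has Jacobian $V^{-1}$ and fixes $0$, so it is $\nabla\phi$. Therefore $\psi=-\kappa^{-1}\log G$ near $0$. Since $G(\theta+s\mathbf 1)=e^sG(\theta)$, replacing $\mathbb R^d$ by any other complement of $\mathbb R\mathbf 1$ gives an equivalent function.

The form $\sigma(x,y)=\tau(xy)$ is nondegenerate. It is positive definite if $\kappa<0$, and has exactly one positive eigenvalue if $\kappa>0$. The algebra $\mathcal A$ is a product of local algebras, which are mutually $\sigma$-orthogonal.

On a factor $\mathbb C$, the form $\sigma$ is indefinite. A factor with maximal ideal $\mathfrak m\ne0$ contains a nonzero $\epsilon\in\mathfrak m$ with $\epsilon\mathfrak m=0$, because $\mathfrak m$ is nilpotent, and then $\sigma(\epsilon,\epsilon)=0$. So every factor on which $\sigma$ is definite is $\mathbb R$.

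If $\kappa<0$, it follows that $\mathcal A=\mathbb R^{d+1}$ and $G=\sum_{i=0}^dw_ie^{\theta_i}$ with all $w_i>0$. The complement $\theta_0=0$ gives row 3, with $N=-1/\kappa$.

If $\kappa>0$, all factors except one, $\mathcal A_0$, are copies of $\mathbb R$ on which $\sigma$ is negative definite. Take these factors together with a complement, in $\mathcal A_0$, of the line through its unit $\mathbf 1_0$. Then $G=F-\sum w_ie^{\theta_i}$, where $w_i>0$ and $F$ is the contribution of $\mathcal A_0$. Put $p=1/\kappa$. There are three cases.

*Case $\mathcal A_0=\mathbb R$.* Here $F$ is a positive constant, which gives row 4.

*Case $\mathcal A_0=\mathbb C$.* On the complement $i\mathbb R$ we have $F=w\cos(t+t_0)$ with $w>0$, which gives row 5.

*Case $\mathfrak m\ne0$.* Take $\epsilon$ as above. The form $\sigma$ vanishes identically on $\epsilon\mathcal A_0\cong\mathcal A_0/\mathfrak m$. Since $\sigma$ has only one positive eigenvalue, this space has dimension one. So $\mathfrak m$ has codimension one in $\mathcal A_0$, and it equals $\epsilon^\perp$ there. In particular, $\tau(\epsilon)=\sigma(\mathbf 1_0,\epsilon)\ne0$.

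The form $\sigma$ is negative definite on $\mathfrak m/\mathbb R\epsilon$. Multiplication by any $x\in\mathfrak m$ is self-adjoint and nilpotent on this quotient, and hence zero. Thus $\mathfrak m^2\subseteq\mathbb R\epsilon$ and $\mathfrak m^3=0$.

Use $\mathfrak m$ as the complement, and write $x=-t\epsilon/\tau(\epsilon)+\eta$ with $\eta\in\mathfrak m\cap\ker\tau$. Then
$$F=\tau(\mathbf 1_0+x+x^2/2)=\tau(\mathbf 1_0)-t+\tfrac12\sigma(\eta,\eta).$$
The last term is negative definite in $\eta$, which gives row 6. ∎

### 3.4 The Remaining Case

Now suppose that $\mathfrak s_{\mathbb C}$ contains no matrix of rank one. Then $d\ge2$, because $I\in\mathfrak s$. Also $R\ne0$, because otherwise $\mathfrak s$ contains every matrix. The next lemma shows that the linear part of $V$ is then given by the quadratic part and a single vector.

**Lemma 6** *There is a vector $c\in\mathbb R^d$ such that $L_x=K(x,c)$ for all $x$.*

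*Proof.* Let $\mathfrak p$ be the space of real polynomial vector fields $Y$ with $Y'(m)\in\mathfrak s$ for all $m$. It is closed under the bracket $[Y,Z]=Z'Y-Y'Z$, because
$$[Y,Z]'=\partial_YZ'-\partial_ZY'+Z'Y'-Y'Z'.$$
It is the direct sum of its homogeneous parts $\mathfrak p_j$ of degree $j$, with $\mathfrak p_0=\mathbb R^d$ and $\mathfrak p_1=\mathfrak s$.

*Step 1: $\mathfrak p$ has finite dimension.* Let $\ell_1,\dots,\ell_k$ be linear functionals on matrices whose common kernel is $\mathfrak s$. Define a $k\times d$ matrix $H(\xi)$, linear in $\xi$, by $(H(\xi)y)_j=\ell_j(y\xi^T)$. Then $Y\in\mathfrak p$ means $H(\partial)Y=0$.

By assumption, $H(\xi)$ is injective for every nonzero $\xi\in\mathbb C^d$. So its $d\times d$ minors have no common zero except $0$. By the Nullstellensatz, the ideal they generate contains $\xi_1^b,\dots,\xi_d^b$ for some $b$. By Cramer's rule, each minor $\delta$ satisfies $\delta(\partial)Y=0$. Hence $\partial_i^bY=0$ for all $i$ and all $Y\in\mathfrak p$, which bounds the degree of $Y$.

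*Step 2: $\dim\mathfrak p_2\le d$.* Let $\mathcal B(Y,Z)=\operatorname{tr}(\operatorname{ad}Y\operatorname{ad}Z)$ be the Killing form of $\mathfrak p$. Regard the elements of $\mathfrak p_j$ as tensors with $j$ input indices and one output index, with the usual inner product.

For $M\in\mathfrak s$, the operator $\operatorname{ad}M$ on $\mathfrak p_j$ is the sum of $M^T$ acting on each input index and $-M$ acting on the output index. So its adjoint is $\operatorname{ad}M^T$, which also preserves $\mathfrak p_j$. Thus $\mathcal B(M,M^T)$ is a sum of squared Frobenius norms, and the term from $\mathfrak p_0$ is positive if $M\ne0$. Therefore $\mathcal B$ is nondegenerate on $\mathfrak p_1$.

Suppose that $Y\in\mathfrak p_2$ is $\mathcal B$-orthogonal to $\mathfrak p_0$. For $z\in\mathfrak p_0$ and $M\in\mathfrak p_1$, invariance of the Killing form gives
$$\mathcal B([Y,z],M)=\mathcal B(Y,[z,M])=0 .$$
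Since $[Y,z]=-\partial_zY$ lies in $\mathfrak p_1$, it is zero for every $z$. Hence $Y=0$. So $\mathfrak p_2$ embeds in the dual of $\mathfrak p_0$.

*Step 3.* The field $Y_u(m)=Q_mu$ has Jacobian $K(m,u)$, so it lies in $\mathfrak p_2$ by Lemma 2. The kernel of the map $u\mapsto Y_u$ is $\{u:K(x,u)=0\text{ for all }x\}$. It is $\mathcal G$-invariant by (3.5), and it is proper because $R\ne0$. So it is zero, and by Step 2 the fields $Y_u$ exhaust $\mathfrak p_2$.

The field $\frac12m\circ m$ has Jacobian $L_m$, so it too lies in $\mathfrak p_2$. It therefore equals some $Y_c$. Taking Jacobians gives $L_m=K(m,c)$. ∎

**Lemma 7** *In this case $\psi$ is locally equivalent to row 7.*

*Proof.* Since $L_x$ is symmetric, $L_x=K(x,c)=K(c,x)$. Hence $L_cu=L_uc=\{c,u,c\}=2Q_cu$. Applying (3.5) to $M=L_u$ and $K(v,c)=L_v$ gives
$$2K(v,Q_cu)=L_{u\circ v}+[L_v,L_u].\tag{3.9}$$
Exchanging $u,v$ and transposing leaves the right side unchanged. So $K(v,Q_cu)=K(Q_cv,u)$.

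By (3.5), the matrix $L_c=2Q_c$ therefore commutes with every $K(v,u)$. These include the matrices $L_v$, so $Q_c=\gamma I$ for some scalar $\gamma$. The skew part of (3.9), combined with (3.1), now gives
$$(\gamma-1)[L_v,L_u]=0 .$$

Suppose $\gamma\ne1$. Then every $K(u,v)$ is symmetric by (3.1). Their span is closed under commutators by (3.5), and a commutator of symmetric matrices is skew. So $\mathcal G$ consists of commuting symmetric matrices. This contradicts irreducibility, since $d\ge2$. Hence $Q_c=I$.

Define $x\cdot y=\frac12x\circ y$. This commutative product has unit $c$, and it satisfies $\langle x\cdot y,z\rangle=\langle y,x\cdot z\rangle$. By (3.9), $K(x,x)=\frac12L_{x\circ x}$. Then (3.5) and (3.1) give
$$\tfrac12[L_x,L_{x\circ x}]=K(x\circ x,x)-K(x,x\circ x)=-[L_x,L_{x\circ x}].$$
So $[L_x,L_{x\circ x}]=0$, which is the Jordan identity. By (3.9), every ideal is $\mathcal G$-invariant. We have therefore obtained a simple Euclidean Jordan algebra of dimension at least two.

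Finally, (3.9) gives
$$Q_xu=\tfrac12K(x,u)x=2x\cdot(x\cdot u)-x^2\cdot u=P(x)u .$$
Since $\{c,u,m\}=L_um=L_mu$, we obtain
$$V(m)=Q_c+L_m+Q_m=Q_{c+m}=P(c+m).$$
By (J1), the inner product is $p\operatorname{tr}(x\cdot y)$ for some $p>0$. By (J2), the function $-p\log\det(c+m)$ has Hessian form $\langle P(c+m)^{-1}u,v\rangle$. So it differs from $\phi$ by an affine function near $0$. ∎

### 3.5 Classification Theorem

**Theorem 1** *In every dimension, $D_\phi$ is quadratic if and only if $\phi$ is equivalent to a sum of blocks from Table 1, restricted to an open convex subset of its domain.*

*Proof.* Sums of blocks are quadratic by Proposition 2.

Conversely, let $D_\phi$ be quadratic. By section 3.2 and Lemmas 4, 5 and 7, after an equivalence $\phi$ agrees near some point with a sum of blocks $\phi_0$, whose domain we call $S_0$. The two variance functions are polynomials that agree on an open set, so they coincide.

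Suppose that $S\not\subseteq S_0$. Being connected, $S$ then contains a boundary point of $S_0$. On a small ball around this point, $V^{-1}$ is bounded. So $\nabla\phi_0$ is bounded on the convex intersection of that ball with $S_0$, contrary to Proposition 2. Hence $S\subseteq S_0$. On $S$ the two functions have the same Hessian, so they differ by an affine function. ∎

## 4 The Exact Bijection

With the classification in hand, realizability can be checked one block at a time.

### 4.1 Realizable Divergences

**Theorem 2** *A quadratic divergence, written as in Theorem 1, is realizable if and only if $N$ is an integer in every multinomial block and $p$ satisfies (2.1) in every Wishart block.*

*Proof.* We use Landau's theorem: a finite endpoint of the interval of convergence of the Laplace transform of a positive measure on $\mathbb R$ is a singular point of the transform [20, Chapter II, Theorem 5b].

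For a sum of blocks, $e^\psi$ is real analytic on an open convex domain. Suppose that it equals the transform of a positive measure on a nonempty open subset. Applying Landau's theorem along lines through a point of that subset extends the equality to the whole domain. So the choice of $S$ does not matter.

A sum is realizable if and only if each block is. In one direction, take a product measure. In the other, fix the parameters of the remaining blocks and take a marginal of the tilted measure.

Rows 1 and 2 are the Gaussian and Poisson families, and row 7 is settled by (J3).

Row 3 with integer $N$ is the multinomial family. For any other $N$, expand $(1+\sum e^{\theta_i})^N$ on the set $\sum e^{\theta_i}<1$. The coefficient of $e^{k\theta_1}$ is $\binom Nk$, which is negative for $k=\lfloor N\rfloor+2$. By uniqueness, there is no positive measure.

In rows 4–6, let $F$ be $1$, $\cos t$ or $-t-\frac12\|\eta\|^2$. Then
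$$\Big(F-\sum e^{\theta_i}\Big)^{-p}=\sum_{k\in\mathbb N^n}\frac{\Gamma(p+|k|)}{\Gamma(p)\,k_1!\cdots k_n!}\,e^{\langle k,\theta\rangle}F^{-p-|k|},$$
where $|k|=\sum k_i$. It suffices that $F^{-q}$ be the transform of a positive measure for every $q>0$. This is trivial for $F=1$. For $F=\cos t$, the measure is the generalized hyperbolic secant distribution [15]. In the last case,
$$F^{-q}=\frac1{\Gamma(q)}\int_0^\infty y^{q-1}e^{ty}\,e^{y\|\eta\|^2/2}\,dy,$$
and $e^{y\|\eta\|^2/2}$ is the transform of a Gaussian with covariance $yI$. ∎

By uniqueness, a realizable divergence determines its family. So Theorem 2 identifies exactly the quadratic divergences on which the bijection of [1] holds. It also answers Letac's question.

**Corollary 1** *Consider a natural exponential family on $\mathbb R^d$ that is not concentrated on a hyperplane and whose parameter space has nonempty interior. Its variance function is a polynomial of degree at most two if and only if the family is an invertible affine image of a product of families from Table 1, with integer $N$ in row 3 and with $p$ satisfying (2.1) in row 7.*

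*Proof.* Apply Theorems 1 and 2 to the conjugate of the log-partition function on a small ball of means, and use uniqueness. The converse is Proposition 2. ∎

### 4.2 Annealing and Mixed Data

It is suggested in [1] that soft clustering can be annealed by replacing $D_\phi$ with $\beta D_\phi$ and increasing $\beta$. We can now say at which temperatures this is still likelihood maximization in the corresponding exponential family.

**Corollary 2** *Let $D_\phi$ be quadratic, written as in Theorem 1. Then $\beta D_\phi$ is realizable*

*(a) for all $\beta>0$ if and only if there is no multinomial or Wishart block;*

*(b) for all sufficiently large $\beta$ if and only if there is no multinomial block;*

*(c) for some $\beta>0$ if and only if the sizes $N$ of any two multinomial blocks have a rational ratio.*

*Proof.* The conjugate of $\beta\phi$ is $\beta\psi(\theta/\beta)$. Up to equivalence, this leaves rows 1 and 2 unchanged and multiplies every $N$ and $p$ by $\beta$. Condition (2.1) fails for small $p$ and holds for large $p$. Now apply Theorem 2. ∎

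**Example 2:** Give two binary features logistic losses with weights $1$ and $\sqrt2$. Their sum is a divergence for mixed data of the kind proposed in [1]. By Corollary 2, no positive multiple of it comes from an exponential family.

## 5 Beyond Quadratic Divergences

One might hope for a similar test covering all explicitly given divergences. We show that there is none, already for polynomial modifications of a product of Poisson families.

**Theorem 3** *There is an algorithm that converts a polynomial $W$ in nine variables with integer coefficients into a polynomial $U$ in ten variables with integer coefficients, with the following properties. The function*
$$\psi(\theta)=\sum_{i=1}^{10}e^{\theta_i}+\log U(e^{\theta_1},\dots,e^{\theta_{10}})$$
*is finite and has positive definite Hessian on $\mathbb R^{10}$. The divergence generated by its conjugate is realizable if and only if $W$ has no zero in $\mathbb N^9$. Consequently, no algorithm decides realizability from $U$, even when it is promised that $\psi$ is finite with positive definite Hessian.*

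*Proof.* For $n\in\mathbb N^9$ and $k\in\mathbb N$, put
$$w(n,k)=26(k-2)^2+2W(n)^2-1 .$$
Expanding $w$ in falling factorials, we compute an integer polynomial $U$ such that
$$\sum_{n,k}w(n,k)\frac{z^ny^k}{n!\,k!}=U(z,y)\,e^{z_1+\dots+z_9+y},$$
in multi-index notation. We claim that for positive $z,y$ and every nonzero affine function $\ell$,
$$\sum_{n,k}w(n,k)\,\ell(n,k)^2\,\frac{z^ny^k}{n!\,k!}>0.\tag{5.1}$$

Fix $n$, and write $\ell_k=\ell(n,k)$ and $b_k=\ell_k^2y^k/k!$. Since $\ell_2=2\ell_1-\ell_0=2\ell_3-\ell_4$, we have
$$\ell_2^2\le8\ell_1^2+2\ell_0^2\qquad\text{and}\qquad\ell_2^2\le8\ell_3^2+2\ell_4^2 .$$
So $b_2\le4b_1+b_0$ if $y\le1$, and $b_2\le24b_3+24b_4$ if $y\ge1$. Now $w(n,2)\ge-1$, while $w(n,k)\ge25$ for $k\ne2$. Hence
$$\sum_kw(n,k)b_k\ge\sum_{k\ne2}b_k .$$
The right side is nonnegative for all $n$ and positive for some $n$. This proves (5.1).

Set $(z,y)=(e^{\theta_1},\dots,e^{\theta_{10}})$. Taking $\ell=1$ shows that $U>0$, so $\psi$ is finite. For $u\neq0$ and $\ell(x)=\langle u,x-\nabla\psi(\theta)\rangle$, the sum in (5.1) equals $e^{\psi(\theta)}u^T\nabla^2\psi(\theta)u$. So the Hessian is positive definite. By [18, Theorem 26.5], the conjugate generates a Bregman divergence on the open convex set $\nabla\psi(\mathbb R^{10})$.

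By uniqueness, this divergence is realizable exactly when $w\ge0$ on $\mathbb N^{10}$. That holds exactly when $W$ has no zero in $\mathbb N^9$. By Matiyasevich's nine-unknowns theorem, no algorithm decides whether an integer polynomial in nine variables has a zero in $\mathbb N^9$ [9]. ∎

## 6 Related Work

Our results draw on three lines of work. The first is the classification of variance functions. The one-dimensional list is due to Morris [15], and Letac and Mora [12] extended it to degree three. In higher dimensions, Letac [11] treated affine variance functions. The closest results are those of Casalis, who identified the homogeneous quadratic families as Wishart families [4] and found the $2d+4$ types whose quadratic part is a multiple of $mm^T$ [5]. These papers supply all the families in Table 1, and the symmetry condition at the start of section 3.1 is standard in this literature. Our contribution is the removal of every assumption on the form of the quadratic polynomial, and also of the assumption that a measure exists.

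The second is the theory of Jordan structures and graded Lie algebras. The statement $K(z,w)\in\mathfrak s$ says that $\{\cdot,\cdot,\cdot\}$ is a Jordan triple system, and the passage to a Jordan algebra in Lemma 7 is a standard construction [14]. The algebra $\mathfrak p$ is the Cartan prolongation of $\mathfrak s$. The rank-one test for its finiteness is classical. Lemmas 4 and 6 are direct versions, for our setting, of the results of Guillemin, Quillen and Sternberg [7] and of Kobayashi and Nagano [10]. Triple systems paired with a symmetric cubic form also occur in Naitoh's work on parallel submanifolds [16]. The division into our two cases has a geometric counterpart in the classification of symmetric submanifolds [3]. We know of no earlier use of prolongation to classify variance functions.

The third is the use of second moments to find latent structure. That a quadratic variance function permits an exact correction of the covariance matrix is used in [6], and related corrections appear in [13]. Proposition 1 records the elementary converse. Separately, encoding Diophantine equations in the signs of series coefficients is a standard device. The additional point in Theorem 3 is that $\psi$ stays convex whatever the answer is.

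## 7 Conclusion

We classified the Bregman divergences with quadratic variance function in every dimension, and determined exactly which of them come from exponential families. Up to affine maps, each is a sum of blocks of seven kinds. Only the multinomial and Wishart blocks can obstruct the bijection, and each does so through a condition on one number. The same list gives all multivariate natural exponential families with quadratic variance function, and all temperatures at which a quadratic divergence is a log-likelihood.

For general explicitly given divergences, the recognition problem is undecidable. The cases in between are not settled here. In particular, we do not classify multivariate cubic variance functions, and we do not know whether realizability is decidable for polynomial variance functions of arbitrary degree.
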